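# Passive Cycle Popping for Optimal Perfect Sampling from Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Perfect sampling from comparisons aims to draw exact samples from an unknown distribution on $n$ items by watching which item wins in randomly presented subsets. For pairs, the best known algorithm, due to Fotakis, Kalavasis and Tzamos, uses $\widetilde O(n^2/\lambda)$ comparisons for one sample, where $\lambda$ is the spectral gap of the pair distribution. We show that the minimax cost of $m$ independent perfect samples is $\Theta(\phi(m+\log n)/\lambda)$, where $\phi$ bounds the odds in a comparison. The algorithm resembles the passive Langevin dynamics of Krishnamurthy and Yin. A kernel turns each observation into a transition of a reversible chain, and cycle popping extracts exact samples from these transitions. The algorithm needs no knowledge of the pair distribution or of $\phi$, and runs in expected polynomial time. It also handles subsets of any size and arbitrary weights, at a cost governed by the effective resistances of the Fisher information matrix.

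## I. Introduction

Comparison data show a distribution only through its conditional laws on small sets: a few items are presented, and one of them wins. Most of the literature uses such data for estimation. Fotakis, Kalavasis and Tzamos [1] showed that the data can also be turned into a *perfect sample*, that is, an item whose law is exactly the unknown distribution. The optimal cost of doing so has remained undetermined. *How many passively observed comparisons does a perfect sample require?*

### A. Comparison Model and Sampling Algorithm

The items $V=\{1,\dots,n\}$, $n\ge2$, have unknown weights $w_x>0$. Write $w(S)=\sum_{x\in S}w_x$. An observer sees a stream $(S_j,Y_j)$, $j=1,2,\dots$. The *slate* $S_j\subseteq V$ is drawn from a distribution $Q$ that the observer does not control. The *winner* $Y_j$ follows the Bradley–Terry–Luce rule
$$
\mathbb P(Y_j=y\mid S_j=S)=p_S(y):=\frac{w_y}{w(S)},\qquad y\in S. \tag{1}
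$$
After a random number $N$ of observations, the observer must return independent samples $Z_1,\dots,Z_m$ from
$$
\pi_x\propto f_xw_x. \tag{2}
$$
Here $f\ge0$, $f\neq0$, is a known *tilt*. The problem of [1] is the case $m=1$, $f\equiv1$.

Our algorithm uses a rough *pilot estimate* $g>0$ of $w$ and the kernel
$$
K_g(x\mid S)=\frac{g_x\,1\{x\in S\}}{g(S)}. \tag{3}
$$
It keeps one pile of cards for each item and works in rounds. Each round starts with empty piles.

> **Algorithm 1 (one round, with budget $T$).**
>
> 1. Read $\mathrm{Poisson}(T)$ observations and compute $g$ from them as in (4) below.
> 2. Read $\mathrm{Poisson}(T)$ new observations. For each observation $(S,y)$, draw $x\sim K_g(\cdot\mid S)$ and put a card pointing to $y$ on pile $x$.
> 3. Take $\mathrm{Poisson}(bm)$ *stop cards*, where $b=2^{13}$. Put each one independently on pile $x$ with probability $\nu_x\propto f_xg_x$. Shuffle every pile uniformly.
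> 4. Repeat the following *run*, ending the round as soon as a pile is empty. While the top cards contain a directed cycle (possibly a loop), remove the cards of one such cycle. The top cards then form a spanning forest whose roots show stop cards. If there is exactly one root, output it. In either case, discard all $n$ top cards.

Rounds $j=0,1,\dots$ use budgets $T_j=2^{j/d}$, where $d$ is an absolute constant fixed in Sec. IV. The algorithm returns its first $m$ outputs.

To define the pilot, let $s_x$ be the number of wins of item $x$ in line 1. Let $M(s')$ be the number of ways to pick one winner from each slate of line 1 so that the vector of win counts is $s'$. With $e_x$ the unit vectors, take
$$
g_x=\text{an estimate of } M(s+e_1-e_x)\text{ to within a factor }2. \tag{4}
$$
Each estimate is computed with failure probability at most $1/(16n)$, as described in Sec. VI. If any estimate is zero, set $g\equiv1$.

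For pairwise comparisons, let $\lambda(Q)$ be the second smallest eigenvalue of the Laplacian $L_Q$ with edge weights $Q(\{x,y\})$. Theorems 1 and 2 make the following precise.

**Informal Statement of Result.** *Suppose $\lambda(Q)\ge\lambda$ and the odds in every comparison are at most $\phi$. Then Algorithm 1 returns $m$ independent perfect samples after*
$$
\mathbb E N=O\big(\phi\,(m+\log n)/\lambda\big) \tag{5}
$$
*comparisons. In the worst case, no perfect sampler improves on (5) by more than a constant factor.*

### B. Context and Discussion

(i) *Perfect sampling from comparisons.* The algorithm of [1] learns the weights, uses the estimate to flatten a Markov chain driven by the comparisons, runs coupling from the past, and undoes the flattening by rejection. For fixed $\phi$ it uses $\widetilde O(n^2/\lambda)$ comparisons, and we know of no later improvement. Flattening with a pilot estimate is their idea, and we keep it. Bound (5) removes the factor $n^2$.

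(ii) *Passive Langevin dynamics.* Krishnamurthy and Yin [2] sample a Gibbs measure from gradients evaluated at points chosen by someone else. A kernel credits each observation to the sampler's own state. A state-dependent rescaling of a reversible diffusion then compensates for the uneven rate of observations. Their multi-kernel version normalizes the kernel weights so that this rate need not be known.

Algorithm 1 is also a passive sampler, for the Gibbs measure with reward $\log w$. The normalized kernel (3) gives a chain that is reversible with respect to $w/g$ for every $Q$, and the stop cards restore the factor $g$. The guarantee in [2] is a weak limit as the step size and kernel width vanish. Here the output is exact after finitely many observations.

(iii) *Spanning trees and Gaussian fields.* Cycle popping is due to Wilson [3] and Propp and Wilson [4], as is the device of adding an artificial root and rejecting forests with several trees. Crank and Fill [5] used the Markov chain tree theorem to sample from passively watched trajectories, with output independent of the running time. The Gaussian description of occupation times in Wilson's algorithm is due to Le Jan [6]; we include a short derivation. The roots of random forests are studied in [7].

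(iv) *Learning the weights.* Up to a time change at each item, the chain induced by (3) is that of iterative Luce spectral ranking [8]. Effective resistance enters estimation bounds in [9], [10]. The recent entrywise bounds for general graphs [11], [12] depend on the spectral gap and on $\max w/\min w$, which can be $\phi^{n-1}$ here. They therefore do not supply the pilot we need. We use (4), which has the classical form of a ratio of coefficients in a power series family. Learning with slates chosen by the observer is treated in [13].

(v) *Scope of optimality.* The minimax result is tight simultaneously in $n,m,\phi$ and $\lambda$. We also determine the worst-case cost of each individual pair distribution, for fixed $\phi$, up to a factor $O(\log^2n)$. For arbitrary slates and weights, we determine the cost of the hardest tilt up to a constant when $m\ge\log n$. We do not claim optimality for every triple $(Q,w,f)$.

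### C. Organization

1. Sec. II explains the algorithm informally and lists variants.
2. Sec. III evaluates the bounds on standard comparison graphs.
3. Sec. IV proves exactness and the upper bounds.
4. Sec. V proves the lower bounds.
5. Sec. VI proves the accuracy of the pilot estimate.

## II. Informal Proof and Alternative Sampling Algorithms

This section gives the intuition. The formal proofs are in Secs. IV–VI.

### A. Informal Proof of Main Result (5)

*Step I.* One observation puts a card pointing to $y$ on pile $x$ with probability
$$
a_{xy}=\sum_{S\ni x,y}Q(S)\,\frac{g_xw_y}{g(S)w(S)}. \tag{6}
$$
Put $\mu=w/g$. Then $\mu_xa_{xy}$ is symmetric in $x$ and $y$, so the piles store transitions of a chain with stationary measure $\mu$. The spanning trees rooted at $x$ have total weight proportional to $\mu_x$, and the stop card contributes $\nu_x$. The root therefore has law proportional to $\mu_x\nu_x$, which is $\pi$.

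*Step II.* Measure the depth of a pile by the number of observations needed to fill it that far. If $g$ is within a constant factor of $w$, the depth consumed by a run is comparable to the square of a Gaussian field. The increments of this field have variance $O(\phi/\lambda)$. Over $m$ runs, the deepest of the $n$ piles thus needs $O(\phi(m+\log n)/\lambda)$ observations.

*Why not use the observations in order of arrival?* An observation would then move the chain only if it involved the current state. The piles keep it until it is needed. In addition, the stop cards replace the final rejection step of [1], which can repeat the whole simulation $\Theta(n)$ times.

### B. Alternative Sampling Algorithms

*1) Other pilots.* Exactness holds for any positive $g$ computed from separate data. A faster estimator can replace (4) without biasing the output.

*2) Unobserved slates.* Taking $f=1_A$ simulates the winner of a slate $A$ exactly, even if $A$ is never presented.

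*3) Time-varying slates.* The proof of exactness conditions on the slates, so they may be dependent or non-stationary.

## III. Examples

Take $m=1$ and $f\equiv1$, fix $\phi$, and let $Q$ be uniform on the edges of a graph. Theorem 1 bounds the cost by a constant times the cover time of the graph; see [14] for these cover times.

| Graph | General bound of [1] | Algorithm 1 | Lower bound |
|---|---|---|---|
| Complete graph or regular expander | $\widetilde O(n^3)$ | $O(n\log n)$ | $\Omega(n\log n)$ |
| Three-dimensional torus | $\widetilde O(n^{11/3})$ | $O(n\log n)$ | $\Omega(n\log n)$ |
| Two-dimensional torus | $\widetilde O(n^4)$ | $O(n\log^2n)$ | $\Omega(n\log n)$ |
| Path | $\widetilde O(n^5)$ | $O(n^2)$ | $\Omega(n^2)$ |

For the path, [1] notes that monotonicity saves a factor $n$ in their bound.

The lower bounds hold at $w\equiv1$. On a regular graph the loser of each comparison is uniform on $V$. By (17) below, at least $n-1$ distinct items must lose before the sampler stops, so $\mathbb EN\ge n\sum_{j=2}^n1/j$. On the path, Statement 1 of Theorem 2 with $h_x=x$ gives $\mathbb EN\ge(n^2-1)/3$.

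## IV. Exactness and Complexity Analysis of Sampling Algorithm

*Notation.*

- $C,C',C_0$ denote positive absolute constants.
- The Fisher information of one observation for the parameter $\log w$ is the Laplacian $L$ defined by
$$
h^\top Lh=\sum_SQ(S)\operatorname{Var}_{p_S}(h)=\sum_{x<y}c_{xy}(h_x-h_y)^2,\qquad c_{xy}=\sum_{S\ni x,y}Q(S)p_S(x)p_S(y).
$$
- The effective resistances are
$$
R(x,y)=(e_x-e_y)^\top L^+(e_x-e_y)=\sup_h\,\{2(h_x-h_y)-h^\top Lh\}, \tag{7}
$$
and $R=\max_{x,y}R(x,y)$.
- Let $\eta\sim\mathcal N(0,L^+)$ and $\Gamma=\mathbb E\max_x\eta_x$. Since $\operatorname{Var}(\eta_x-\eta_1)\le R$, we have $\Gamma^2\le2R\log n$.
- For pairs, $R_Q$ is the largest effective resistance of $L_Q$, and $t_{\rm cov}$ is the cover time of the random walk with edge weights $Q$.

### A. Assumptions

**(A1)** Given the sequence of slates, the winners are independent with law (1).

**(A2)** The slates are i.i.d. with law $Q$, and the graph with edges $\{x,y\}$, $c_{xy}>0$, is connected.

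**(A3)** $Q$ is supported on pairs, $\lambda(Q)\ge\lambda$, and $w_x/w_y\le\phi$ whenever $Q(\{x,y\})>0$.

*Remarks.* Connectivity does not depend on $w$, and without it the weights are not identifiable. The three assumptions together form the setting of [1].

We use three published results in this section.

**(F1)** *Cycle popping* [3], [4]. Consider infinite piles. If one order of removing cycles terminates, then every order terminates and removes the same cards. This also applies to finite piles, by padding them with stop cards.

Suppose further that the cards are independent, and that a card in pile $x$ points to $y$ or is a stop card with probabilities proportional to $c'_{xy}$ and $k_x$. Let $c'$ be symmetric and connected, with Laplacian $L'$, and let $k\ne0$. Then the removal terminates almost surely, and the final forest $F$ has law
$$
\mathbb P(F)=\frac{\prod_{(x\to y)\in F}c'_{xy}\ \prod_{x\text{ root of }F}k_x}{\det(L'+\operatorname{diag}k)}. \tag{8}
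$$
The denominator comes from the matrix-tree theorem.

**(F2)** *Sudakov–Fernique inequality* [15]. If centered Gaussian processes satisfy $\mathbb E(X_s-X_t)^2\le\mathbb E(X'_s-X'_t)^2$ for all $s,t$, then $\mathbb E\sup X\le\mathbb E\sup X'$.

**(F3)** *Cover times* [16]. For a connected network with edge weights $Q$ summing to one, $t_{\rm cov}$ is within absolute constant factors of $(\mathbb E\max_x\eta^Q_x)^2$, where $\eta^Q\sim\mathcal N(0,L_Q^+)$.

### B. Main Result and Proof

**Theorem 1.** *Algorithm 1 has the following properties for every $w$, $f$ and $m$.*

1. *Under (A1), for every integer $t$ and every $z\in V^m$,*
$$\mathbb P(N=t,\ Z=z)=\mathbb P(N=t)\prod_{i=1}^m\pi_{z_i}.$$
2. *Under (A1) and (A2),*
$$\mathbb EN\le C(\Gamma^2+mR)\le C'R\,(m+\log n).$$
*In particular, $Z\sim\pi^{\otimes m}$. The expected number of arithmetic operations and random draws is polynomial in $n$, $m$ and $R$.*
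3. *Under (A1)–(A3), $\mathbb EN\le C\phi\,(t_{\rm cov}+mR_Q)$ and $\mathbb EN\le C\phi\,(m+\log n)/\lambda$.*

**Proof.** There are four steps. Step 4 uses Proposition 3 of Sec. VI, whose proof relies only on Steps 1 and 2.

**Step 1. Prove exactness by moving the root.** Condition on all slates, all Poisson counts and all pilots. The remaining randomness of different rounds is then independent.

Fix a round and label its cards. An *arrangement* $\omega$ specifies the winner $y_j$ and pile $x_j$ of each observation card, the pile $u_i$ of each stop card, and the order of every pile. If pile $x$ holds $n_x$ cards, then
$$
\mathbb P(\omega)=\prod_j\frac{g_{x_j}w_{y_j}}{g(S_j)w(S_j)}\ \prod_i\nu_{u_i}\ \prod_x\frac1{n_x!}. \tag{9}
$$

Suppose that a given run of $\omega$ ends with a single tree, rooted at $u$. For $v\in V$, let $v=v_0\to v_1\to\dots\to v_l=u$ be the path from $v$ in this tree. Define $\omega'$ by *re-rooting at $v$*:

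- For $1\le i\le l$, move the tree card of pile $v_{i-1}$ to the position held by the tree card of pile $v_i$, and make it point to $v_{i-1}$. This is allowed because its slate contains both items.
- Move the stop card from pile $u$ to the position vacated in pile $v$.

The pile sizes are unchanged, as are all cards above and below the tree. The earlier runs, and the removals of the given run, can therefore be repeated in $\omega'$. They expose the same tree, now rooted at $v$. By (F1), this is the outcome of the run in $\omega'$. Later runs see the same piles as before. Re-rooting at $u$ recovers $\omega$.

With $\mu=w/g$, moving the $i$th card multiplies (9) by $\mu_{v_{i-1}}/\mu_{v_i}$. These factors telescope. Hence, when $f_u,f_v>0$,
$$
\frac{\mathbb P(\omega')}{\mathbb P(\omega)}=\frac{\mu_v\nu_v}{\mu_u\nu_u}=\frac{\pi_v}{\pi_u}. \tag{10}
$$

Let $q(z_1,\dots,z_J)$ be the probability that the complete output of the round is $(z_1,\dots,z_J)$. It vanishes unless every $z_i$ is in the support of $f$. Apply the bijection to the run that produces the $i$th output. By (10), $q(z)/\prod_l\pi_{z_l}$ does not depend on $z_i$ within that support. Thus, given their number $J$, the outputs of the round are i.i.d. with law $\pi$.

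The total $N$ is determined by the Poisson counts and the numbers of outputs of the rounds. Statement 1 follows.

**Step 2. Identify the depth consumed by a run.** Consider infinite piles whose cards are ordered by time stamps in $[0,\infty)$. In pile $x$, cards pointing to $y$ arrive at the rate $a_{xy}$ of (6), and stop cards arrive at rate $\kappa_x$, where $\kappa\ne0$. All these Poisson processes are independent.

Assume $g\le w$. Then $c'_{xy}:=\mu_xa_{xy}$ is symmetric and $c'_{xy}\ge c_{xy}$, so $L'\succeq L$. Put
$$
k_x=\mu_x\kappa_x,\qquad |k|=\sum_xk_x,\qquad G=(L'+\operatorname{diag}k)^{-1}.
$$
Let $U_x$ be the time stamp of the top card of pile $x$ when the first run has exposed its forest.

Given $\chi\in[0,\infty)^V$, add independent *red* stop cards at rates $\chi_x$. We claim that the new run has no red root if and only if no pile $x$ has a red card before $U_x$. If no pile has one, the original removals expose the original forest. Conversely, stop cards never lie on cycles. So a run with no red root never exposes a red card, and is also a run of the original piles. Both implications now follow from (F1).

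Summing (8) over forests with no red root gives
$$
\mathbb E\,e^{-\langle\chi,U\rangle}=\frac{\det(L'+\operatorname{diag}k)}{\det(L'+\operatorname{diag}(k+\mu\chi))}=\det\big(I+G\operatorname{diag}(\mu\chi)\big)^{-1}.
$$
By uniqueness of Laplace transforms,
$$
(U_x)_{x\in V}\ \overset{d}{=}\ \Big(\frac{\mu_x}{2}\big(\xi_x^2+\tilde\xi_x^2\big)\Big)_{x\in V},\qquad \xi,\tilde\xi\ \text{i.i.d. }\mathcal N(0,G). \tag{11}
$$

Write $\xi_x=\bar\xi+\zeta_x$, where $\bar\xi=\langle k,\xi\rangle/|k|$. Since $Gk=\mathbf 1$, we have $\operatorname{Cov}(\xi_x,\bar\xi)=\operatorname{Var}\bar\xi=1/|k|$ for every $x$. So $\bar\xi$ is independent of $\zeta$.

By (7) and $G^{-1}\succeq L$, we have $\operatorname{Var}(\xi_x-\xi_y)\le R(x,y)$. Each $\zeta_x$ is a convex combination of the differences $\xi_x-\xi_y$, so $\operatorname{Var}\zeta_x\le R$. Differentiating the logarithm of the normalizing constant in (8) now gives
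$$
\mathbb E[\text{number of roots}]=\sum_xk_xG_{xx}\le1+|k|R. \tag{12}
$$

Finally, stack $D$ independent copies of $\xi$ into vectors $\boldsymbol\xi_x=\bar{\boldsymbol\xi}+\boldsymbol\zeta_x\in\mathbb R^D$, and put $W_D=\max_x\|\boldsymbol\zeta_x\|$. We bound $W_D$ by the comparison used to prove Chevet's inequality [15]. For unit vectors $\alpha,\beta$,
$$
\mathbb E\big(\langle\boldsymbol\zeta_x,\alpha\rangle-\langle\boldsymbol\zeta_y,\beta\rangle\big)^2\le2R(x,y)+2R\|\alpha-\beta\|^2.
$$
The right side is the increment variance of $\sqrt2\,(\eta_x+\sqrt R\,\langle\gamma,\alpha\rangle)$, where $\gamma\sim\mathcal N(0,I_D)$ is independent of $\eta$. By (F2),
$$
\mathbb EW_D\le\sqrt2\,\big(\Gamma+\sqrt{DR}\big). \tag{13}
$$

**Step 3. Analyze a round with a good pilot.** Call $g$ *good* if $\max\mu\le16\min\mu$, and condition on a good $g$. Scaling $g$ does not affect the algorithm, so assume $1\le\mu\le16$.

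Shuffle the piles by giving the cards independent uniform time stamps in $[0,T]$. By Poisson splitting, the piles are those of Step 2 cut off at time $T$, with $\kappa_x=bm\nu_x/T$. In particular,
$$
bm/T\le|k|\le16\,bm/T.
$$

Successive runs on the infinite piles are i.i.d. Indeed, within each pile the cards and their time gaps are i.i.d., and the event that a run uses prescribed numbers of cards depends only on those cards.

Consider the first $2m$ runs. By (12), each has several roots with probability at most $|k|R$. By Markov's inequality, the probability that fewer than $m$ of them produce an output is at most $2|k|R\le32\,bmR/T$.

By (11), the total depths consumed by these runs have the joint law of $\frac12\mu_x\|\boldsymbol\xi_x\|^2$, with $D=4m$. All of these are at most $T$ if $\max_x\|\boldsymbol\xi_x\|\le\sqrt{T/8}$. By (13),
$$
\mathbb E\max_x\|\boldsymbol\xi_x\|\le\sqrt{4m/|k|}+\mathbb EW_{4m}\le2\sqrt{T/b}+\sqrt2\,\big(\Gamma+2\sqrt{mR}\big).
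$$
Apply Markov's inequality and use $\sqrt{32/b}=1/16$. The round produces fewer than $m$ outputs with probability at most
$$
\frac1{16}+\frac{32\,bmR}{T}+\frac{4(\Gamma+2\sqrt{mR})}{\sqrt T}. \tag{14}
$$

**Step 4. Sum over rounds.** By Proposition 3, the pilot fails to be good with probability at most $1/16+8(\Gamma+\sqrt{2R})/\sqrt T$. Add this to (14). For a large enough $C_0$, a round with
$$
T\ge T_*:=C_0(\Gamma^2+mR)
$$
produces at least $m$ outputs with probability at least $3/4$. We may assume $T_*\ge1$, since $R\ge1/L_{11}\ge4$.

Let $j_*$ be the first index with $T_{j_*}\ge T_*$. The rounds are independent, so round $j_*+i$ is reached with probability at most $4^{-i}$. Therefore
$$
\mathbb EN\le2\sum_{j<j_*}T_j+2T_{j_*}\sum_{i\ge0}2^{i/d}4^{-i}\le C\,d\,T_*.
$$

By Proposition 3, the expected work of a round is at most $C(n+m+T)^d$ for some absolute integer $d\ge1$. This is the $d$ used in the schedule. Since $T_j^d=2^j$, the same summation bounds the expected total work by a polynomial. This proves Statement 2.

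Under (A3),
$$
c_{xy}\ge Q(\{x,y\})\frac{\phi}{(1+\phi)^2}\ge \frac{Q(\{x,y\})}{4\phi}.
$$
Hence $R\le4\phi R_Q\le8\phi/\lambda$. Also $\Gamma^2\le C\phi\,t_{\rm cov}$, by (F2) and (F3). Statement 3 follows. $\square$

### C. Comments

- Statement 1 says that the sampler is *interruptible*: abandoning it after a fixed number of observations does not bias the completed executions.
- The constants in Statement 2 depend neither on the sizes of the slates nor on the range of the weights.

## V. Lower Bound Analysis of Perfect Samplers

### A. Assumptions

Assume (A1) and (A2). A *sampler* is any randomized rule that reads the observations in order, decides when to stop, and returns an element of $V^m$. It may know $Q$ and $f$.

**(B1)** For every positive weight vector, the sampler stops almost surely and its output has the corresponding law $\pi^{\otimes m}$.

**(B2)** The same holds for all weight vectors in some neighborhood of the true $w$.

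*Remarks.* (B1) defines a perfect sampler with no prior information on the weights, and Algorithm 1 satisfies it. The weaker condition (B2) also covers samplers that are told $\phi$, provided the true odds are strictly below $\phi$.

### B. Main Result

**Theorem 2.**

1. *Under (B2), $\mathbb EN\ge m\operatorname{Var}_\pi(h)/h^\top Lh$ for every nonconstant $h$. For every $Q$ and $w$, there is a tilt $f$ for which this gives $\mathbb EN\ge mR/4$.*
2. *Let $Q$ be supported on pairs and let $f\equiv1$. Under (B1), $\mathbb EN\ge mR_Q/(2\log n)$ at $w\equiv1$.*
3. *Let $f\equiv1$, $n\ge5$, $\phi\ge1$ and $0<\lambda\le1/(3n)$. There are $Q$ and $w$ satisfying (A3) for which (B1) implies*
$$\mathbb EN\ge C^{-1}\phi\,(m+\log n)/\lambda.$$
4. *Suppose in addition that $\phi>2$ and that $n$ exceeds an absolute constant. There are $Q$ and $w$ satisfying (A3), with all odds strictly below $\phi$, for which (B2) implies $\mathbb EN\ge\phi m/(25\lambda)$.*

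*Remark.* The trace of $L_Q$ is $2$, so always $\lambda(Q)\le2/(n-1)$. Statement 3 therefore matches Theorem 1 on the whole range of $\lambda$, apart from a constant factor at its upper end. Statement 4 shows that knowing $\phi$ could save at most the additive $\log n$. Statements 1 and 2 give the other claims in Sec. I-B(v).

### C. Proof of Theorem 2

Assume $\mathbb EN<\infty$, since otherwise there is nothing to prove.

**Step 1. Change of measure.** For a probability vector $p$, put $\Lambda_p(h)=\log\mathbb E_pe^h-\mathbb E_ph$. This is the Kullback–Leibler divergence of $p$ from the law proportional to $pe^h$.

Compare the weights $w$ and $we^{th}$, and suppose the sampler is correct for both. By Wald's identity, the divergence between the two laws of the stopped transcript is $\mathbb EN$ times the divergence for one observation. The output is a function of the transcript and the sampler's own randomness. The data processing inequality gives the standard sequential bound
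$$
m\,\Lambda_\pi(th)\le\mathbb EN\sum_SQ(S)\,\Lambda_{p_S}(th). \tag{15}
$$

Divide by $t^2$ and let $t\to0$ to obtain the first part of Statement 1. For the second part, choose $u,v$ with $R(u,v)=R$. Let $f=1/w$ on $\{u,v\}$ and $f=0$ elsewhere. Then $h=L^+(e_u-e_v)$ has $\operatorname{Var}_\pi(h)=R^2/4$ and $h^\top Lh=R$.

For Statement 2, choose $u,v,h$ with $h_u-h_v=1$ and $h^\top L_Qh=1/R_Q$. Hoeffding's lemma gives $\Lambda_{p_{\{x,y\}}}(th)\le t^2(h_x-h_y)^2/8$. Adding (15) for $t$ and $-t$ yields
$$
m(t-2\log n)\le m\big(\log\mathbb E_\pi e^{th}+\log\mathbb E_\pi e^{-th}\big)\le\frac{t^2\,\mathbb EN}{4R_Q}. \tag{16}
$$
Taking $t=4\log n$ proves Statement 2.

**Step 2. Count the losses.** Let $f\equiv1$ and assume (B1). Say that $y$ *loses* an observation if it belongs to the slate and is not the winner. We claim that, almost surely, for every $y$,
$$
\#\{j\le N:\ y\text{ loses observation }j\}\ \ge\ \#\{i\le m:\ Z_i\ne y\}. \tag{17}
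$$

Fix a possible finite sequence of observations at whose end the sampler stops and returns $z$ with positive conditional probability. That conditional probability does not depend on the weights. Let $A$ and $B$ be the left and right sides of (17) for this sequence and this $z$.

Give $y$ weight $t$ and every other item weight $1$, and let $t\to\infty$. The sequence has probability at least a constant times $t^{-A}$, while $\pi^{\otimes m}(z)\le t^{-B}$. Exactness forces $A\ge B$.

**Step 3. Prove Statement 3.** Let $r=\lfloor(n-1)/2\rfloor\ge2$. Attach $r$ paths $o-x_i-y_i$ to a center $o$. If $n$ is even, attach one more leaf to $o$. Assign mass $3\lambda$ to each $\{o,x_i\}$, mass $2\lambda$ to each $\{x_i,y_i\}$, and mass $\lambda$ to the extra edge. The total is at most $5n\lambda/2<1$. Add the remainder to $\{o,x_1\}$.

Since $\alpha^2+(\alpha+\beta)^2\le3\alpha^2+2\beta^2$,
$$
\lambda\sum_x(h_x-h_o)^2\le h^\top L_Qh\quad\text{for all }h. \tag{18}
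$$
Hence $\lambda(Q)\ge\lambda$. Give each $x_i$ weight $1/\phi$ and all other items weight $1$. An observation is a loss of a given $y_i$ with probability $\rho=2\lambda/(1+\phi)$, and these $r$ events are disjoint.

At most one item occurs more than $m/2$ times in the output. By (17), at least $r-1$ of the $y_i$ lose at least $m/2$ times, and so at least once. Wald's identity and the coupon collector formula give, respectively,
$$
r\rho\,\mathbb EN\ge\frac{(r-1)m}{2},\qquad \mathbb EN\ge\frac1\rho\sum_{j=2}^r\frac1j.
$$
Together these prove Statement 3.

**Step 4. Prove Statement 4.** Let $l=\lceil\log_2n\rceil$. Take a path $o=v_0,v_1,\dots,v_{l+2}$ and attach all other items to $o$ as leaves. Assign mass $\lambda$ to each leaf edge, $2\lambda$ to the last path edge, and $3(l+1)^2\lambda$ to each other path edge. For large $n$ the total is at most $3n\lambda\le1$. Add the remainder to $\{v_0,v_1\}$.

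Write $\Delta_i=h_{v_i}-h_{v_{i-1}}$. By Cauchy–Schwarz,
$$
\sum_{j=1}^{l+2}(h_{v_j}-h_o)^2\le2\Delta_{l+2}^2+3\sum_{j=1}^{l+1}(h_{v_j}-h_o)^2\le2\Delta_{l+2}^2+3(l+1)^2\sum_{i=1}^{l+1}\Delta_i^2.
$$
So (18) holds again.

Give the leaves at $o$ weight $1$. Set $w_{v_j}=2^j$ for $j\le l$, $w_{v_{l+1}}=2^{l+1}/\phi$ and $w_{v_{l+2}}=2^l$. All odds are strictly below $\phi$, and $1/5\le\pi_{v_{l+2}}\le1/2$. The indicator $h$ of $v_{l+2}$ has $\operatorname{Var}_\pi(h)\ge4/25$ and $h^\top Lh\le4\lambda/\phi$. Statement 1 completes the proof. $\square$

## VI. Proof of Accuracy of Pilot Estimate (4)

We use two more published results.

**(F4)** *Alexandrov's inequality* [17]. If $B$ is a nonnegative $t\times(t-2)$ matrix and $\alpha,\beta$ are nonnegative columns, then
$$\operatorname{per}(B,\alpha,\beta)^2\ge\operatorname{per}(B,\alpha,\alpha)\operatorname{per}(B,\beta,\beta).$$

**(F5)** *Approximation of the permanent* [18]. The permanent of a $t\times t$ zero-one matrix can be estimated within a factor $2$, with failure probability at most $\varepsilon$, in time polynomial in $t$ and $\log(1/\varepsilon)$.

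**Proposition 3.** *Assume (A1) and (A2). The pilot (4) can be computed in expected time polynomial in $n$ and $T$. It satisfies $\max_x(w_x/g_x)\le16\min_x(w_x/g_x)$, except with probability at most*
$$
\frac1{16}+\frac{8(\Gamma+\sqrt{2R})}{\sqrt T}.
$$

**Proof.** Let $H$ be the list of slates read in line 1. Given $H$, the vector of win counts has law
$$
P_H(s)=M(s)\,\frac{\prod_xw_x^{s_x}}{\prod_jw(S_j)}. \tag{19}
$$
We show that transferring one win between item $1$ and any other item changes $P_H(s)$ by at most a factor $2$.

**Step 1. Run an ideal round with one stop card.** The following experiment uses the unknown $w$ and is only a tool for the analysis. Deal the observations of line 1 into piles with the kernel $K_w$. Add a single stop card to pile $u$, shuffle, and perform one run. Write $\mathbb P^u$ for the resulting law. Let $E$ be the event that the run exposes a forest before any pile is empty. On $E$, this forest is a tree rooted at $u$.

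To estimate $\mathbb P^1(E)$, apply Step 2 of the proof of Theorem 1 with $g=w$ and $\kappa=e_1$. Then $\mu\equiv1$ and $\bar\xi=\xi_1$. The variable $U_1$ is the time stamp of the first stop card, which is exponential and independent of the observation cards. In (11), with $D=2$, it corresponds to $\|\bar{\boldsymbol\xi}\|^2/2$, which is independent of $W_2$.

Condition on $U_1=t$. For almost every $t$, a run with a single stop card at time $t$ in pile $1$ therefore stays within depth $T$ with probability at least
$$\mathbb P\big(\sqrt{2t}+W_2\le\sqrt{2T}\big).$$
Under $\mathbb P^1$, the time stamp of the stop card is uniform on $[0,T]$. Averaging over $t$ and using (13),
$$
\mathbb P^1(E)\ge\mathbb E\Big(1-\frac{W_2}{\sqrt{2T}}\Big)_+^2\ge1-\delta,\qquad\delta:=\frac{2(\Gamma+\sqrt{2R})}{\sqrt T}. \tag{20}
$$

**Step 2. Transfer one win in each direction.** Given $H$, the probability of an arrangement under $\mathbb P^u$ is (9) with $g=w$ and without the factors $\nu$. Re-rooting is thus a probability-preserving bijection from $E$ under $\mathbb P^1$ to $E$ under $\mathbb P^x$.

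Along the path $x=v_0\to\dots\to v_l=1$, re-rooting replaces the winners $v_1,\dots,v_l$ by $v_0,\dots,v_{l-1}$. The win counts change from $s$ to $s-e_1+e_x$. Hence, for every $x$,
$$
P_H(s)\,\mathbb P^1(E\mid H,s)\le P_H(s-e_1+e_x). \tag{21}
$$

Now consider the mirrored experiment, with laws $\widetilde{\mathbb P}^u$. Each card is put on the winner's pile and points to the item drawn from $K_w$. Given the slate, these two items are i.i.d. The cards therefore have the same law as before, so (20) and the bijection still apply.

In the mirrored experiment, $s_y$ counts the observation cards in pile $y$. Re-rooting preserves the pile sizes and moves the stop card from pile $1$ to pile $x$. It therefore changes $s$ to $s+e_1-e_x$, and
$$
P_H(s)\,\widetilde{\mathbb P}^1(E\mid H,s)\le P_H(s+e_1-e_x). \tag{22}
$$

The left sides of (21) and (22) do not depend on $x$. By (20) and Markov's inequality, each of the two conditional probabilities is below $1/2$ with probability at most $2\delta$. So, with probability at least $1-4\delta$,
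$$
P_H\big(s\pm(e_1-e_x)\big)\ge\tfrac12P_H(s)>0\qquad\text{for all }x\text{ and both signs}. \tag{23}
$$

**Step 3. Obtain the matching upper bound.** Form the square matrix with one row for each slate $S_j$ and, for each $y$, with $s_y$ copies of the column $(1\{y\in S_j\})_j$. Its permanent is $M(s)\prod_ys_y!$. By (F5), all $n$ estimates in (4) can be computed in polynomial time, with total failure probability at most $1/16$.

Suppose that (23) holds and $x\neq1$. Then $s_1,s_x\ge1$. Apply (F4) to a column of item $1$ and a column of item $x$. Since $(i+1)!\,(i-1)!\ge(i!)^2$,
$$
M(s)^2\ge M(s+e_1-e_x)\,M(s-e_1+e_x).
$$
By (19), the same inequality holds for $P_H$. Together with (23), it gives
$$
\frac12\le\frac{P_H(s+e_1-e_x)}{P_H(s)}=\frac{w_1}{M(s)}\cdot\frac{M(s+e_1-e_x)}{w_x}\le2.
$$
This also holds trivially for $x=1$. If all the estimates succeed, every $g_x/w_x$ is within a factor $4$ of $M(s)/w_1$. The total failure probability is at most $1/16+4\delta$. $\square$

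## VII. Conclusions and Extensions

The minimax cost of $m$ perfect samples from passively observed pairwise comparisons is $\Theta(\phi(m+\log n)/\lambda)$. For one sample and fixed $\phi$, this improves the previous bound by a factor $n^2$, up to logarithms. On a given comparison graph the cost is at most of the order of its cover time. One bijection, which moves the root of a spanning tree of comparisons, proves both the exactness of the sampler and the accuracy of its pilot.

**Extensions.** Three questions remain open. The first is the cost of one sample, up to constants, on every individual graph; on the two-dimensional torus our bounds differ by a factor $\log n$. The second is whether the additive $\log n$ is needed when the sampler is told $\phi$. The third is whether a pilot as accurate as (4) can be computed in nearly linear time, since approximating permanents is the only expensive part of the algorithm.
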